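\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{The Pivotal Conflict Design: Sharp Variance Bounds and Normal Limits under Arbitrary Neighborhood Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kandiros, Pipis, Daskalakis and Harshaw showed that every contrastive causal effect in a network experiment has an unbiased estimator with variance at most $12.5\,\lambda M_2/n$. Here $\lambda$ is the largest eigenvalue of the conflict graph and $M_2$ is the second moment of the outcomes. We give a design whose variance is exactly a Laplacian quadratic form. It replaces $12.5\,\lambda$ by $4(\lambda-1)$, which is best possible for every integer $\lambda\ge2$. For the global effect the optimal coefficient is $2\lambda$. When the outcomes have slightly more than two moments, a variant of the design attains the same bounds up to a factor $1+o(1)$ and is asymptotically normal whenever $\lambda=o(n)$. This gives valid Wald intervals in that whole regime, where the earlier guarantee required maximum degree $o(n^{1/9})$. Finally, we show that $n^{1/3}$ is the threshold for $\lambda$ beyond which an unbiased procedure must, on some networks, choose between a standard normal limit and an $O(\lambda M_2/n)$ bound valid for all outcomes.
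\end{abstract}

\section{Introduction}

In a network experiment, a subject's outcome may respond to the treatments of its neighbors. Two potential outcomes that enter the estimand can then be impossible to observe together, even if they belong to different subjects. The experimental design decides how observations are shared among these competing outcomes, and so it largely decides the precision of the experiment.

Kandiros, Pipis, Daskalakis and Harshaw \cite{KPDH} record this competition in a \emph{conflict graph} $\cH$. Let $\lambda=\lambda(\cH)$ be its largest adjacency eigenvalue and let $M_2=\frac1n\sum_i\{y_i(e_1)^2+y_i(e_0)^2\}$. Their main theorem \cite[Theorem 4.1]{KPDH} gives a design and an unbiased estimator with
\begin{equation}\label{eq:old}
\Var(\hat\tau)\le \frac{12.5\,\lambda}{n}\,M_2 .
\end{equation}
Kandiros, Harshaw and S\"avje \cite{KHS} later proved that the order $\lambda/n$ is unavoidable on some networks. An order does not fix a sample size, which leads to our first question.
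\begin{center}\emph{What is the best variance bound that can be stated in terms of $\lambda$?}\end{center}
The bound \eqref{eq:old} gives consistency whenever $\lambda=o(n)$. The accompanying central limit theorem, however, needs the maximum degree of $\cH$ to be $o(n^{1/9})$, and the estimator can fail to have a limit law when $\lambda\asymp\sqrt n$ \cite[Theorem 5.5 and Proposition 5.7]{KPDH}. Wald-type inference for $\lambda=o(n)$ is posed there as an open problem.
\begin{center}\emph{Can the best bound be attained by an asymptotically normal estimator whenever $\lambda=o(n)$?}\end{center}

We answer both questions with a new design. Every relevant exposure starts with a positive mass. Each pair of conflicting exposures then plays one fair duel, in which the winner takes both masses. The survivors are observed and are weighted by the factor by which their mass has grown.

\begin{mainresult}[Informal]
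Consider any network and contrastive estimand with $\lambda\ge2$.
\begin{enumerate}
\item The Pivotal Conflict Design has an unbiased estimator satisfying, for all outcomes,
\[
\Var(\hat\tau)\le\frac{4(\lambda-1)}{n}\,M_2 .
\]
For every integer $\lambda\ge2$, this coefficient is optimal among unbiased procedures and asymptotically optimal among all procedures.
\item Suppose $\lambda=o(n)$ and the outcomes have a bounded standardized moment of some order $q>2$. A damped version of the design meets the same bound up to a factor $1+o(1)$, and $(\hat\tau-\tau)/\sqrt{\Var(\hat\tau)}$ converges to $\mathcal N(0,1)$.
\item Barring superefficiency, damping is unnecessary when $\lambda=o(n^{1/3})$. When $n^{1/3}\ll\lambda\ll n$, there are networks on which no unbiased procedure has both variance $O(\lambda M_2/n)$ for all outcomes and this normal limit.
\end{enumerate}
\end{mainresult}

Section~\ref{sec:point} contains the formal statements. Optimality refers to the worst network with a given $\lambda$; particular networks can admit smaller risk.

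The analysis rests on one observation: a product of masses is a martingale until two of its factors meet in a duel. Applied to pairs, it gives the variance exactly. Applied to products of up to four masses, it shows that the conditional variances of disjoint duels are nonpositively correlated. This yields a Lindeberg-type theorem that needs no dependency graph.

\subsection{Application of Main Result}

\paragraph{Global Average Treatment Effect:} Here $\cH$ joins units at distance at most two. The coefficient $12.5\lambda$ in \eqref{eq:old} becomes $2\lambda$, which is optimal.

\paragraph{Direct Treatment Effect:} Here $\cH$ is the network with self-loops added. We obtain the coefficient $(1+\sqrt5)\lambda$ and the lower bound $2\sqrt2(\lambda-1)$, so the constant for this particular effect is not settled. The normal limit of the damped design covers the star, which underlies the counterexample in \cite{KPDH}.

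\paragraph{Spill-over Effects:} The coefficient $4(\lambda-1)$ applies to every choice of seed subjects. Here, as for every estimand, the gain is not due to slack in \eqref{eq:old}. The algorithm of \cite{KPDH}, with its stated sampling parameter, uses each potential outcome with probability at most $1/(4\lambda)$ \cite[Lemma 3.3]{KPDH}. A single nonzero outcome therefore gives it variance at least $(4\lambda-1)M_2/n$. Our worst-case variance is strictly smaller on every network.

\subsection{Related Work}

We use the exposure mapping framework of Aronow and Samii \cite{AS}. Designs for specific effects include the randomized clusterings of Ugander and Yin \cite{UY}. The conflict graph, and the use of its leading eigenvector in a design, are due to \cite{KPDH}.

Kandiros, Harshaw and S\"avje \cite{KHS} introduce the exposure-level conflict graph and study minimax rates. They refine \eqref{eq:old} by discarding a set of exposures at the price of some bias. Corollary~\ref{cor:discard} gives their second-moment bound with the optimal constant on its spectral term. Karwa and Airoldi \cite{KA} develop a minimax theory for bounded outcomes and general exposure mappings. The two risk inequalities in our proof of Theorem~\ref{thm:nogo} are of the kind found in their Theorem 4.1.2; we use them to obstruct a normal limit. Park and Wager \cite{PW} prove central limit theorems on dense networks, under anonymous interference and a convergence assumption on the populations. We assume neither.

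Our duel is the elementary step of the pivotal method of Deville and Till\'e \cite{DT}, with the cap on masses removed. The local pivotal method \cite{GLS} applies that step to nearby units. Moving weight between two vertices until the support has a prescribed structure is the classical route to the Motzkin--Straus theorem \cite{MS}. Products serve as supermartingales in Srinivasan's dependent rounding \cite{Sr}, and Chauvet \cite{Ch} proves martingale central limit theorems for ordinary pivotal sampling. In pivotal sampling the final masses are zero or one. Here they are random weights, and their support must be an independent set of an arbitrary graph.

\section{Design-Based Inference Framework}

\subsection{Potential Outcomes and Causal Estimands}

The units $i\in[n]$ are the vertices of a known network $G$, and $\widetilde N(i)$ consists of $i$ and its neighbors. Each unit has a fixed potential outcome function $y_i:\{0,1\}^n\to\mathbb R$. The experimenter draws an intervention $Z$ and observes $Y_i=y_i(Z)$. The following assumption is in force throughout.

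\begin{assumption}[Arbitrary Neighborhood Interference]
The value $y_i(z)$ depends only on the restriction of $z$ to $\widetilde N(i)$.
\end{assumption}

A contrastive estimand specifies two distinct assignments of treatments to $\widetilde N(i)$ for each $i$. We call them the \emph{exposures} $(i,1)$ and $(i,0)$, and write $y_i(e_1)$ and $y_i(e_0)$ for the corresponding outcomes. An exposure is \emph{realized} if $Z$ agrees with it. The estimand is
\[
\tau=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=y_i(e_1)-y_i(e_0).
\]
For the global effect, $(i,1)$ treats all of $\widetilde N(i)$. For the direct effect, it treats only $i$. In both cases $(i,0)$ treats nobody.

Letters $a,b$ denote exposures, of which there are $N=2n$. Define
\[
x_{(i,1)}=y_i(e_1),\qquad x_{(i,0)}=-y_i(e_0),\qquad M_q=\frac1n\sum_a|x_a|^q .
\]
Thus $n\tau=\sum_ax_a$ and $nM_2=\|x\|^2$.

\subsection{Procedures and Asymptotic Framework}

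A \emph{procedure} consists of a random seed $\omega$, which determines $Z$, and a measurable estimator $\hat\tau(\omega,Y)$. The law of $\omega$ does not depend on the outcomes. The procedure is \emph{unbiased} if $\E\hat\tau=\tau$ for all outcomes. Its \emph{risk coefficient} is the least $\kappa\in[0,\infty]$ such that
\[
\E(\hat\tau-\tau)^2\le\kappa M_2/n\qquad\text{for all outcomes.}
\]
Asymptotic statements concern arbitrary sequences of networks, estimands and outcomes with $n\to\infty$.

\section{The Pivotal Conflict Design and Effect Estimator}

\subsection{Conflict Graphs}

Two exposures \emph{conflict} if they prescribe different treatments to some unit. The graph $\cH$ on $[n]$ joins $i$ and $j$ when an exposure of $i$ conflicts with an exposure of $j$. It has a loop at every vertex, so its adjacency matrix $A_\cH$ has unit diagonal. Either $\lambda=1$, when there are no other edges, or $\lambda\ge2$.

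We also use two simple graphs on the exposures. The graph $\Gamma_0$, from \cite{KHS}, joins conflicting exposures. The graph $\Gamma_1$ joins distinct exposures $(i,k)$ and $(j,l)$ whenever $A_\cH(i,j)=1$. We call $\Gamma$ \emph{admissible} if $\Gamma_0\subseteq\Gamma\subseteq\Gamma_1$. For a graph $\Gamma$ with adjacency matrix $A$, put
\[
\mu=\mu(\Gamma)=\lambda_{\max}(A),\qquad s=s(\Gamma)=\lambda_{\max}(A)-\lambda_{\min}(A).
\]
Since $A$ is nonnegative with trace zero, $\mu\le s\le2\mu$. The adjacency matrix of $\Gamma_1$ is
\begin{equation}\label{eq:tensor}
\begin{pmatrix}A_\cH&A_\cH\\A_\cH&A_\cH\end{pmatrix}-I ,
\end{equation}
so every admissible graph has $1\le\mu\le2\lambda-1$.

\subsection{Pivotal Conflict Design}

\begin{algorithm}[Pivotal Conflict Design]\label{alg}
The input is an admissible graph $\Gamma$ and masses $v_a>0$.
\begin{enumerate}
\item Set $X_a=v_a$ for every vertex $a$.
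\item Visit each edge $\{a,b\}$ once, in any fixed order. If $X_a+X_b>0$, use fresh randomness to set
\[
(X_a,X_b)\gets
\begin{cases}
(X_a+X_b,\,0)&\text{with probability }X_a/(X_a+X_b),\\
(0,\,X_a+X_b)&\text{otherwise.}
\end{cases}
\]
\item Put $w_a=X_a/v_a$. Choose $Z$ to agree with every exposure that has $w_a>0$, and assign control to all remaining units.
\end{enumerate}
\end{algorithm}

The last step is well defined. After an edge is visited, one of its endpoints has mass zero, and a zero mass stays zero. The surviving exposures are therefore pairwise nonadjacent, so no unit is prescribed two different treatments. Given the masses, the duels take $O(1)$ arithmetic operations per edge.

\subsection{Effect Estimator}

The estimator is
\[
\hat\tau=\frac1n\sum_{i=1}^n\bigl(w_{(i,1)}-w_{(i,0)}\bigr)Y_i=\frac1n\sum_aw_ax_a .
\]
The second equality holds because every exposure of positive weight is realized. Unlike a Horvitz--Thompson weight, $w_a$ can remain random given that $a$ survives.

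\subsection{Choice of Masses}

We use two choices, neither of which depends on the outcomes.

The \emph{eigenvector design} takes $v$ to be a positive leading eigenvector of the adjacency matrix on each connected component of $\Gamma$.

The \emph{damped design} has a parameter $\varepsilon\in(0,1]$. Set
\begin{equation}\label{eq:damped}
r=\frac N\mu,\qquad K=r^{1/8},\qquad u=\Bigl(I-\frac{A}{(1+\varepsilon)\mu}\Bigr)^{-1}\one,\qquad v_a=\min(u_a,K)+\varepsilon^2u_a .
\end{equation}
The vector $u$ is a form of Katz centrality \cite{Ka}, and $v$ reduces the relative mass of the most central vertices. We also attach to each exposure $a$ an auxiliary pendant vertex $a'$, with mass $\varepsilon\mu v_a$ and value $x_{a'}=0$. The duels are played on the enlarged graph, and auxiliary vertices prescribe no treatments. They add a small amount of variance, which rules out degenerate limits.

\section{Analysis of Point Estimation}\label{sec:point}

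\subsection{Finite Sample Analysis}

We first compute the variance for arbitrary masses.

\begin{proposition}\label{prop:exact}
Play the duels on any finite simple graph with adjacency matrix $A$ and positive masses $v$. Let $\rho_a=(Av)_a/v_a$. Then $\E w_a=1$ for all $a$, and for every vector $x$,
\begin{equation}\label{eq:exact}
\Var\Bigl(\sum_aw_ax_a\Bigr)=\sum_{\text{edges }\{a,b\}}v_av_b\Bigl(\frac{x_a}{v_a}-\frac{x_b}{v_b}\Bigr)^2=\sum_a\rho_ax_a^2-x^\top Ax .
\end{equation}
\end{proposition}

\begin{proof}
Orient each edge $e=(a,b)$ arbitrarily. Let $\cF_e$ be the history before its duel, and let $\Delta_e$ be the change in $X_a$ during that duel. In terms of the masses just before the duel, $\Delta_e$ equals $X_b$ with probability $X_a/(X_a+X_b)$ and $-X_a$ otherwise. It is zero if both masses vanish. Hence
\begin{equation}\label{eq:step}
\E[\Delta_e\mid\cF_e]=0,\qquad \E[\Delta_e^2\mid\cF_e]=X_aX_b,\qquad \E[|\Delta_e|^3\mid\cF_e]\le X_aX_b(X_a+X_b).
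\end{equation}
Each mass is thus a martingale, and $\E w_a=1$.

A duel on an edge other than $e$ changes at most one of $X_a$ and $X_b$, by an amount with conditional mean zero. So $X_aX_b$ is a martingale until $e$ is reached, which gives $\E\Delta_e^2=v_av_b$. With $g_e=x_a/v_a-x_b/v_b$, we have
\begin{equation}\label{eq:mart}
\sum_a(w_a-1)x_a=\sum_eg_e\Delta_e .
\end{equation}
The summands are martingale differences and hence orthogonal. This proves the first equality in \eqref{eq:exact}. Expanding the squares proves the second.
\end{proof}

In particular, the weights of nonadjacent exposures are uncorrelated. The correlations at distance two that must be bounded in \cite{KPDH} do not arise.

\begin{theorem}\label{thm:main}
Under the eigenvector design on an admissible graph $\Gamma$, the estimator is unbiased and $\Var(\hat\tau)\le s(\Gamma)M_2/n$ for all outcomes. Moreover:
\begin{enumerate}
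\item[(a)] for every estimand, $s(\Gamma_1)\le4(\lambda-1)$ if $\lambda\ge2$, and $s(\Gamma_1)=2$ if $\lambda=1$;
\item[(b)] for the global effect, $s(\Gamma_0)=2\lambda$;
\item[(c)] for the direct effect, $s(\Gamma_0)\le(1+\sqrt5)\lambda$.
\end{enumerate}
If $\cH$ is connected and $\Gamma=\Gamma_1$, the variance is exactly
\begin{equation}\label{eq:neyman}
\Var(\hat\tau)=\frac{2\lambda}{n}M_2-\frac1{n^2}\sum_{i,j}A_\cH(i,j)\,\tau_i\tau_j .
\end{equation}
\end{theorem}

\begin{proof}
With eigenvector masses, $\rho_a$ is the largest eigenvalue of the component of $a$, so $\rho_a\le\mu$. Proposition~\ref{prop:exact} gives unbiasedness and $n^2\Var(\hat\tau)\le x^\top(\mu I-A)x\le s\|x\|^2$.

The matrix $A_\cH-I$ is nonnegative with spectral radius $\lambda-1$. Hence every eigenvalue $\theta$ of $A_\cH$ lies in $[2-\lambda,\lambda]$. The eigenvalues of \eqref{eq:tensor} are $-1$ and the numbers $2\theta-1$. For $\lambda\ge2$ they all lie in $[3-2\lambda,\,2\lambda-1]$, and for $\lambda=1$ they are $\pm1$. This proves (a).

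For the global effect, $\Gamma_0$ has adjacency matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes A_\cH$, whose extreme eigenvalues are $\pm\lambda$. For the direct effect, control exposures never conflict with each other. The adjacency matrix is then entrywise at most $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)\otimes A_\cH$, so $s\le2\mu\le(1+\sqrt5)\lambda$.

Finally, if $\cH$ is connected then so is $\Gamma_1$, and $\rho_a=2\lambda-1$ for all $a$. Substituting this and \eqref{eq:tensor} into \eqref{eq:exact} gives \eqref{eq:neyman}.
\end{proof}

An exact eigenvector is not needed in practice. Any positive $v$ gives an unbiased estimator, with coefficient at most $\max_a\rho_a-\lambda_{\min}(A)$.

The design also combines with the idea in \cite{KHS} of discarding a set $S$ of exposures, for which they obtain the order $\{\mu(\Gamma_0-S)+|S|\}/n$.

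\begin{corollary}\label{cor:discard}
Run the eigenvector design on $\Gamma_0-S$ and put $w_a=0$ for $a\in S$. Then
\[
\E(\hat\tau-\tau)^2\le\max\{2\mu(\Gamma_0-S),\,|S|\}\,M_2/n .
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:exact}, $n\hat\tau$ has variance at most $2\mu(\Gamma_0-S)\sum_{a\notin S}x_a^2$. Its squared bias is $(\sum_{a\in S}x_a)^2\le|S|\sum_{a\in S}x_a^2$.
\end{proof}

\subsection{Alternative Designs and Estimators}

The next theorem shows that parts (a) and (b) of Theorem~\ref{thm:main} are optimal. It allows arbitrary designs and nonlinear estimators. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $D,m\ge1$ be integers. For each item below there is a network with $m$ components and an estimand for which the risk coefficient $\kappa$ obeys the stated bounds.
\begin{enumerate}
\item[(a)] We have $\lambda=1+\sqrt D$. Every unbiased procedure has $\kappa\ge4(\lambda-1)$, and every procedure has $\kappa\ge4(\lambda-1)(1+\sqrt{D/m})^{-2}$.
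\item[(b)] We have $D+1\le\lambda\le D+3$ and $n=m(2D+1)$. Every procedure has $\kappa\ge4(\lambda-3)(1+\sqrt{2\lambda/n})^{-2}$.
\item[(c)] The estimand is the global effect, $\lambda=D$ and $n=mD$. Every unbiased procedure has $\kappa\ge2\lambda$, and every procedure has $\kappa\ge2\lambda(1+\sqrt{\lambda/n})^{-2}$.
\item[(d)] The estimand is the direct effect and $\lambda=D+1$. Every unbiased procedure has $\kappa\ge2\sqrt2(\lambda-1)$.
\end{enumerate}
\end{theorem}

Part (a) covers every integer $\lambda\ge2$. Part (b) shows that bias does not improve the leading constant when $\lambda\to\infty$ with $\lambda=o(n)$. Part (c) also shows that the factor $2$ in Corollary~\ref{cor:discard} is optimal.

\subsection{Asymptotic Analysis}

We now turn from the variance of the estimator to its distribution. The starting point is a finite sample bound. In the setting of Proposition~\ref{prop:exact}, let $V_a=v_a+(Av)_a$ be the mass of the closed neighborhood of $a$. For an edge $e=(a,b)$ define
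\[
c_e=v_av_bg_e^2,\qquad J_e=|g_e|(V_a+V_b),\qquad\text{and put}\qquad \sigma^2=\sum_ec_e .
\]
So $c_e$ is the variance contributed by the duel on $e$, and $J_e$ measures the size of the jump it can cause. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:lindeberg}
There is an absolute constant $C$ such that, for every graph, all positive masses, every $x$ with $\sigma>0$ and every $J>0$,
\[
\sup_z\Bigl|\Pr\Bigl(\frac1\sigma\sum_a(w_a-1)x_a\le z\Bigr)-\Phi(z)\Bigr|\le C\Bigl\{\Bigl(\frac J\sigma\Bigr)^{1/4}+L(J)^{1/3}\Bigr\},
\]
where $L(J)=\sigma^{-2}\sum_{e:J_e>J}c_e$.
\end{theorem}

The limit theorems use the following conditions.

\begin{assumption}[Moments]\label{as:mom}
We have $M_2>0$, and $M_q=O(M_2^{q/2})$ for some fixed $q>2$.
\end{assumption}

\begin{assumption}[Non-Superefficiency]\label{as:nse}
We have $\Var(\hat\tau)=\Omega(\lambda M_2/n)$.
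\end{assumption}

The conditions used for inference in \cite{KPDH} imply Assumption~\ref{as:mom} with $q=4$, since they keep $M_4$ bounded above and $M_2$ bounded below. Write $W=(\hat\tau-\tau)/\sqrt{\Var(\hat\tau)}$.

\begin{theorem}\label{thm:third}
Suppose Assumptions~\ref{as:mom} and~\ref{as:nse} hold and $\lambda=o(n^{1/3})$. Under the eigenvector design on any admissible graph, $W\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

No unbiased procedure with risk coefficient $O(\lambda)$ can improve the exponent $1/3$.

\begin{theorem}\label{thm:nogo}
Consider the direct effect on $m$ disjoint copies of $K_{h,\ell}$, along any sequence with $h\le\ell$ and $m^2h/\ell\to0$. For every sequence of unbiased procedures with $\kappa=O(\lambda)$, there are outcomes in $\{-1,0,1\}$ that satisfy Assumptions~\ref{as:mom} and~\ref{as:nse} and for which $W$ does not converge in distribution to $\mathcal N(0,1)$.
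\end{theorem}

In these networks $\lambda=1+\sqrt{h\ell}$ and $n=m(h+\ell)$. Taking $h=1$ covers every order $n^{1/3}\ll\lambda\lesssim n^{1/2}$. Taking $m=1$ covers every order $n^{1/2}\lesssim\lambda\ll n$. The obstruction is that hubs must be observed occasionally, and these rare occasions carry a fixed share of the variance.

A normal limit throughout $\lambda=o(n)$ therefore forces $\kappa/\lambda$ to be unbounded. The next theorem shows that arbitrarily slow growth is enough. It also shows that outcomes satisfying Assumption~\ref{as:mom} do not pay this price.

\begin{theorem}\label{thm:damped}
Under the damped design on an admissible graph $\Gamma$, the estimator is unbiased and $\kappa\le12\lambda/\varepsilon^2$. Suppose further that $\lambda=o(n)$, that Assumption~\ref{as:mom} holds, and that $\varepsilon\to0$ with $\varepsilon\ge1/\log r$ for large $n$. Then
\[
\Var(\hat\tau)\le(1+o(1))\,\frac{s(\Gamma)}{n}M_2\qquad\text{and}\qquad W\xrightarrow{d}\mathcal N(0,1).
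\]
\end{theorem}

Theorem~\ref{thm:damped} needs neither Assumption~\ref{as:nse} nor any separate condition on degrees. Theorem~\ref{thm:nogo} is proved in Appendix~\ref{app:lower}, and the other results of this subsection in Appendix~\ref{app:clt}.

\section{Inferential Methods}

\subsection{Variance Estimation}

The cross terms in \eqref{eq:exact} involve pairs of exposures that never survive together. As in \cite{KPDH}, we therefore estimate a bound that contains only squares:
\[
\mathrm{VB}=\frac{s(\Gamma)}nM_2,\qquad \widehat{\mathrm{VB}}=\frac{s(\Gamma)}{n^2}\sum_{i=1}^n\bigl(w_{(i,1)}+w_{(i,0)}\bigr)Y_i^2 .
\]

\begin{proposition}\label{prop:vb}
Under either design, $\E\widehat{\mathrm{VB}}=\mathrm{VB}$. Under the hypotheses of Theorem~\ref{thm:third} or Theorem~\ref{thm:damped}, $\widehat{\mathrm{VB}}/\mathrm{VB}\to1$ in probability.
\end{proposition}

\subsection{Confidence Intervals}

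\begin{theorem}\label{thm:wald}
Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Under the hypotheses of Theorem~\ref{thm:third} or Theorem~\ref{thm:damped},
\[
\liminf_{n\to\infty}\Pr\Bigl(|\hat\tau-\tau|\le z_\alpha\widehat{\mathrm{VB}}^{1/2}\Bigr)\ge1-\alpha .
\]
The expected half-width is at most $z_\alpha\sqrt{s(\Gamma)M_2/n}$.
\end{theorem}

Both proofs are in Appendix~\ref{app:inf}. By a change of design, Theorem~\ref{thm:wald} supplies the Wald intervals for $\lambda=o(n)$ asked for in \cite{KPDH}. At the $95\%$ level, the Chebyshev interval of \cite{KPDH} has a half-width guarantee of about $15.8\sqrt{\lambda M_2/n}$. The multiplier here is $3.92$ in general and about $2.77$ for the global effect.

\section{Conclusion}

Resolving conflicts by fair duels gives an exact variance formula and the optimal variance bound in terms of $\lambda$. With damped masses, it also gives a normal limit and Wald intervals whenever $\lambda=o(n)$.

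Three questions remain. The optimal leading constant for the direct effect lies between $2\sqrt2$ and $1+\sqrt5$. Theorems~\ref{thm:third} and~\ref{thm:nogo} do not treat the boundary $\lambda\asymp n^{1/3}$. Finally, we have not optimized the speed of convergence, and the speed our proof gives for the damped design is slow. Its finite sample coverage should be studied numerically.

\appendix

\section{Analysis of Alternative Procedures}\label{app:lower}

Given $x\in\mathbb R^N$, consider the potential outcomes whose relevant values are encoded by $x$ and whose other values are zero. Let $T(x)$ be the resulting value of $n\hat\tau$. We use the same seed $\omega$ for every $x$. Let $O=O(\omega)$ be the set of realized exposures, which is independent in $\Gamma_0$. Given $\omega$, the value $T(x)$ depends only on the coordinates of $x$ in $O$. We may assume $\kappa<\infty$, and then
\[
\E\bigl(T(x)-\one^\top x\bigr)^2\le\kappa\|x\|^2 .
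\]
For an unbiased procedure, define $T^\circ(x)=\{T(x)-T(-x)\}/2$. Then
\begin{equation}\label{eq:odd}
\E T^\circ(x)=\one^\top x,\qquad \Var T^\circ(x)\le\kappa\|x\|^2,\qquad T^\circ(x)=0\ \text{ if $x$ vanishes on $O$}.
\end{equation}
The middle statement follows from convexity of the variance.

\subsection{Optimality of the Constants (Theorem~\ref{thm:lower})}

\begin{lemma}\label{lem:biclique}
Suppose $\Gamma_0$ contains $m$ vertex-disjoint copies of $K_{h,\ell}$ as subgraphs, where $h\le\ell$. Every unbiased procedure has $\kappa\ge2\sqrt{h\ell}$. Every procedure has
\[
\kappa\ge2\sqrt{h\ell}\,\Bigl(1+\sqrt{\ell/(hm)}\Bigr)^{-2}.
\]
\end{lemma}

\begin{proof}
Let copy $j$ have sides $P_j$ and $Q_j$, of sizes $h$ and $\ell$. The set $O$ meets at most one side of each copy.

\emph{Unbiased procedures.} Take $x'=h^{-1/2}\one_{P_1}$, $x''=-\ell^{-1/2}\one_{Q_1}$ and $x=x'+x''$. One of $x',x''$ always vanishes on $O$. Thus $T^\circ(x)=T^\circ(x')+T^\circ(x'')$, with at most one nonzero term. By \eqref{eq:odd},
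\[
\E|T^\circ(x)|=\E|T^\circ(x')|+\E|T^\circ(x'')|\ge\sqrt h+\sqrt\ell .
\]
Since $\|x\|^2=2$, we obtain
\[
2\kappa\ge\Var T^\circ(x)\ge(\sqrt h+\sqrt\ell)^2-(\sqrt h-\sqrt\ell)^2=4\sqrt{h\ell}.
\]

\emph{All procedures.} Draw $\theta\sim\mathcal N(0,\eta)$ and $\xi_1,\dots,\xi_m\sim\mathcal N(0,1)$, independently of each other and of $\omega$. Put
\[
U_j=\sqrt\ell\,\theta+\xi_j,\qquad U_j'=\sqrt h\,\theta-\xi_j .
\]
Let $x$ equal $U_j/\sqrt h$ on $P_j$, $U'_j/\sqrt\ell$ on $Q_j$, and zero elsewhere. Then
\[
\one^\top x=\sum_j(\sqrt h\,U_j+\sqrt\ell\,U_j'),\qquad \E\|x\|^2=m\{2+(h+\ell)\eta\}\le2m(1+\ell\eta).
\]
Condition on $\omega$. Reveal $U_j$ if $O$ misses $Q_j$, and reveal $U_j'$ otherwise. The revealed variables determine $T(x)$. Suppose $k$ of them are of the first kind, and set $\mathcal I=k\ell+(m-k)h\ge mh$. The posterior variance of $\theta$ is $1/(\mathcal I+1/\eta)$.

Because $U_j+U'_j=(\sqrt h+\sqrt\ell)\theta$, the target $\one^\top x$ is a function of the revealed variables plus $\theta$ times
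\[
(\sqrt h+\sqrt\ell)\bigl\{k\sqrt\ell+(m-k)\sqrt h\bigr\}=m\sqrt{h\ell}+\mathcal I .
\]
By the AM--GM inequality, its posterior variance is
\[
\frac{(m\sqrt{h\ell}+\mathcal I)^2}{\mathcal I+1/\eta}\ge\frac{4m\sqrt{h\ell}\,\mathcal I}{\mathcal I+1/\eta}\ge\frac{4m\sqrt{h\ell}}{1+1/(\eta mh)} .
\]
This bounds the average squared error from below, while $2\kappa m(1+\ell\eta)$ bounds it from above. Choosing $\eta=(mh\ell)^{-1/2}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we take $m$ disjoint copies of one network and apply Lemma~\ref{lem:biclique}.

(a) Use a star with $D$ leaves. Each leaf contrasts its own treatment and control while the center is untreated. The center contrasts treating the whole star with treating only itself. Distinct leaves do not conflict. Both exposures of the center conflict with all exposures of the leaves, because they disagree about the center. Hence $\lambda=1+\sqrt D$, and $\Gamma_0$ contains $m$ copies of $K_{2,2D}$.

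(b) Use a star with $2D$ leaves and the same contrasts, except that $D$ of the leaves hold the center treated in both exposures. Every exposure in one group of leaves conflicts with every exposure in the other, which gives $m$ copies of $K_{2D,2D}$. Apart from loops, each component of $\cH$ contains $K_{D,D}$ and is contained in $K_{1,D,D}$. The largest eigenvalue of the latter solves $t^2-Dt-2D=0$, so it is less than $D+2$. Thus $D+1\le\lambda\le D+3$. The lemma gives $\kappa\ge4D(1+m^{-1/2})^{-2}$, and $m\ge n/(2\lambda)$.

(c) Use a clique on $D$ units. Its treatment and control exposures form $K_{D,D}$.

(d) Use $K_{D,D}$. The treatment exposures of one side and all exposures of the other side form $K_{D,2D}$.
\end{proof}

\subsection{Obstruction to a Normal Limit (Theorem~\ref{thm:nogo})}

\begin{proof}
Suppose $\kappa\le C\lambda$. In copy $j$, let $P_j$ and $Q_j$ be the treatment exposures of the sides of sizes $h$ and $\ell$. Let $B_j$ be the event that $O$ meets $P_j$. On $B_j$, the set $O$ misses $Q_j$. Put $p_j=\Pr(B_j)$ and $B=\bigcup_jB_j$.

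Apply \eqref{eq:odd} to $\one_{P_j}$. The Cauchy--Schwarz inequality gives $h^2\le p_j(h^2+C\lambda h)$. Since $h\le\lambda$, we get $p_j\ge h/\{(1+C)\lambda\}$. Since $h\ell=(\lambda-1)^2\ge\lambda^2/4$, it follows that
\begin{equation}\label{eq:plow}
\ell^2\sum_jp_j\ge\frac{\lambda m\ell}{4(1+C)} .
\end{equation}

Now take $x=\sum_j\zeta_j\one_{Q_j}$ with independent uniform signs $\zeta_j$, and let $\mathcal E=T(x)-\one^\top x$. Given $\omega$, the estimate does not depend on those $\zeta_j$ for which $B_j$ occurs. Hence $\E[\mathcal E^2\mid\omega]\ge\ell^2\sum_j\one_{B_j}$. Averaging over $\omega$ gives
\begin{equation}\label{eq:sandwich}
\ell^2\sum_jp_j\le\E[\mathcal E^2\one_B]\le C\lambda m\ell .
\end{equation}
Comparing the outer terms shows that $\Pr(B)\le C\lambda m/\ell\le2Cm\sqrt{h/\ell}\to0$.

By \eqref{eq:plow} and \eqref{eq:sandwich}, we may fix the signs so that $\E[\mathcal E^2\one_B]\ge\lambda m\ell/\{4(1+C)\}$. For these outcomes $M_q=M_2=m\ell/n\in[1/2,1]$, so Assumptions~\ref{as:mom} and~\ref{as:nse} hold. Since $\E\mathcal E^2\le C\lambda m\ell$, we also have $\E[W^2\one_B]\ge c$, where $c=1/\{4C(1+C)\}$. As $\E W^2=1$, for every $t>0$,
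\[
\E\min(W^2,t)\le1-c+t\Pr(B).
\]
If $W$ converged in distribution to a standard normal variable $\xi$, this would give $\E\min(\xi^2,t)\le1-c$ for all $t$. That is false for large $t$.
\end{proof}

\section{Analysis of the Normal Approximation}\label{app:clt}

\subsection{Mixed Moments of the Masses}

Let $X_a(t)$ be the mass of $a$ after $t$ duels.

\begin{lemma}\label{lem:moments}
For disjoint vertex sets $S$ and $S'$ and every $t$,
\[
\E\Bigl[\prod_{a\in S}X_a(t)^2\prod_{b\in S'}X_b(t)\Bigr]\le\prod_{a\in S}v_aV_a\prod_{b\in S'}v_b .
\]
\end{lemma}

\begin{proof}
Call the left side $f_t(S,S')$. Let $V_a(t)$ be $v_a$ plus the sum of $v_b$ over the edges $\{a,b\}$ among the first $t$. It increases with $t$ up to $V_a$. We prove the bound with $V_a(t)$ in place of $V_a$, by induction on $t$ and for all $S,S'$ at once. Equality holds at $t=0$.

Consider the $t$-th edge. If both endpoints lie in $S\cup S'$, the product is zero after the duel. If neither does, the product is unchanged. If exactly one does and it lies in $S'$, the expectation is unchanged by \eqref{eq:step}. In the remaining case the edge is $\{a,b\}$ with $a\in S$ and $b\notin S\cup S'$. Then \eqref{eq:step} gives
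\[
f_t(S,S')=f_{t-1}(S,S')+f_{t-1}\bigl(S\setminus\{a\},\,S'\cup\{a,b\}\bigr).
\]
Apply the induction hypothesis to both terms and use $v_aV_a(t-1)+v_av_b=v_aV_a(t)$.
\end{proof}

For an edge $e=(a,b)$, let $\Pi_e$ be the value of $X_aX_b$ just before its duel. Recall that $\E\Pi_e=v_av_b$.

\begin{lemma}\label{lem:qv}
Let $F=\{e:J_e\le J\}$, $\sigma_F^2=\sum_{e\in F}c_e$ and $Q=\sum_{e\in F}g_e^2\Pi_e$. Then
\[
\sum_{e\in F}\E|g_e\Delta_e|^3\le J\sigma_F^2,\qquad \E Q=\sigma_F^2,\qquad \Var Q\le3J^2\sigma_F^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:step} and Lemma~\ref{lem:moments}, $\E|g_e\Delta_e|^3\le|g_e|^3v_av_b(V_a+V_b)=c_eJ_e$. This gives the first claim, and the second is immediate.

For the third, let $e=\{a,b\}$ precede $f=\{c,d\}$. The product $X_cX_d$ is a martingale until $f$ is reached. Therefore
\[
\E[\Pi_e\Pi_f]=\E[X_aX_bX_cX_d],
\]
with all four masses evaluated just before the duel on $e$. We apply Lemma~\ref{lem:moments} in three cases.
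\begin{itemize}
\item If $e$ and $f$ are disjoint, then $\E[\Pi_e\Pi_f]\le v_av_bv_cv_d$. Their covariance is nonpositive.
\item If they share exactly the vertex $a$, then $g_e^2g_f^2\E[\Pi_e\Pi_f]\le(V_a/v_a)c_ec_f$.
\item On the diagonal, $g_e^4\E\Pi_e^2\le c_eg_e^2V_aV_b\le c_eJ_e^2$.
\end{itemize}
Put $C_a=\sum_{e\in F,\,e\ni a}c_e$. The three cases give
\[
\Var Q\le\sum_a\frac{V_a}{v_a}C_a^2+J^2\sigma_F^2 .
\]
Every edge of $F$ at $a$ has $|g_e|\le J/V_a$. Hence $C_a\le v_a(Av)_aJ^2/V_a^2\le J^2v_a/V_a$. The sum over $a$ is therefore at most $J^2\sum_aC_a=2J^2\sigma_F^2$.
\end{proof}

\subsection{Finite Sample Bound (Theorem~\ref{thm:lindeberg})}

We use the following result of Heyde and Brown \cite{HB}, which is the case $\delta=1/2$ of \cite[Theorem 1]{Ha}. If $\xi_1,\dots,\xi_k$ are martingale differences for a filtration $(\cF_t)$ and $\sum_t\E\xi_t^2=1$, then
\begin{equation}\label{eq:hb}
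\sup_z\Bigl|\Pr\Bigl(\sum_t\xi_t\le z\Bigr)-\Phi(z)\Bigr|\le C_0\Bigl(\sum_t\E|\xi_t|^3+\E\Bigl|\sum_t\E[\xi_t^2\mid\cF_{t-1}]-1\Bigr|^{3/2}\Bigr)^{1/4},
\end{equation}
where $C_0$ is an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:lindeberg}]
Write $L=L(J)$. We may assume $J\le\sigma$ and $L\le1/2$, since otherwise the claim holds with $C=2$. Then $\sigma_F^2=(1-L)\sigma^2\ge\sigma^2/2$. Define
\[
W=\frac1\sigma\sum_eg_e\Delta_e,\qquad W_F=\frac1{\sigma_F}\sum_{e\in F}g_e\Delta_e .
\]
By \eqref{eq:mart}, $W$ is the variable in the theorem. The set $F$ is deterministic, so $W_F$ is a sum of martingale differences. Their conditional variances add up to $Q/\sigma_F^2$. By Lemma~\ref{lem:qv} and Jensen's inequality, the bracket in \eqref{eq:hb} is at most
\[
J/\sigma_F+(3J^2/\sigma_F^2)^{3/4}=O(J/\sigma).
\]
So the distribution function of $W_F$ is uniformly within $O((J/\sigma)^{1/4})$ of $\Phi$.

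By orthogonality, $\E(W-W_F)^2=2-2\sqrt{1-L}\le2L$. For any $t>0$, replacing $W_F$ by $W$ increases the uniform distance by at most
\[
t/\sqrt{2\pi}+\Pr(|W-W_F|>t)\le t+2L/t^2 .
\]
Take $t=L^{1/3}$ if $L>0$. If $L=0$, then $W=W_F$.
\end{proof}

To apply the theorem we need a bound on $L(J)$. Name the endpoints of an edge so that $|x_a|/v_a\ge|x_b|/v_b$. Then $|g_e|\le2|x_a|/v_a$. It follows that
\begin{equation}\label{eq:tail}
\sigma^2L(J)\le4\sum_ax_a^2\sum_{b\sim a}\frac{v_b}{v_a}\,\one\Bigl\{\frac{2|x_a|(V_a+V_b)}{v_a}>J\Bigr\}.
\end{equation}
All remaining claims are invariant under rescaling the outcomes, so we normalize $\|x\|^2=N$. Assumption~\ref{as:mom} and H\"older's inequality then give a constant $C_1$ such that
\begin{equation}\label{eq:holder}
\frac1N\sum_{a\in S}x_a^2\le C_1\Bigl(\frac{|S|}N\Bigr)^{1-2/q}\qquad\text{for every set $S$ of exposures.}
\end{equation}

\subsection{The Eigenvector Design (Theorem~\ref{thm:third})}

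\begin{proof}
Since $Av\le\mu v$ and $\mu\ge1$, we have $V_a\le2\mu v_a$, and $v_b\le\mu v_a$ whenever $b\sim a$. Thus $(V_a+V_b)/v_a\le4\mu^2$ on every edge.

Let $t=(N/\mu^3)^{1/4}$, which tends to infinity, and take $J=8\mu^2t$. Only vertices with $|x_a|>t$ contribute to \eqref{eq:tail}, and there are at most $N/t^2$ of them. By \eqref{eq:holder},
\[
\sigma^2L(J)\le4\mu\sum_{|x_a|>t}x_a^2=o(\mu N).
\]
Assumption~\ref{as:nse} and $\mu\le2\lambda$ give $\sigma^2=\Omega(\mu N)$. Hence $L(J)\to0$ and $J/\sigma=O(t\sqrt{\mu^3/N})=O(1/t)\to0$. Theorem~\ref{thm:lindeberg} completes the proof.
\end{proof}

\subsection{The Damped Design (Theorem~\ref{thm:damped})}

\begin{proof}
In this proof, $A$ and $\rho_a=(Av)_a/v_a$ refer to $\Gamma$, while $V_a$, $\sigma$ and $L$ refer to the enlarged graph. Put $R=6\mu/\varepsilon^2$.

\emph{Step 1: the masses.} The Neumann series for the inverse in \eqref{eq:damped} gives $u\ge\one$. The defining equation and the operator norm of the inverse give
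\begin{equation}\label{eq:u}
Au=(1+\varepsilon)\mu(u-\one)\le(1+\varepsilon)\mu u,\qquad \|u\|^2\le\Bigl(\frac{1+\varepsilon}\varepsilon\Bigr)^2N\le\frac{4N}{\varepsilon^2}.
\end{equation}
Since $K\ge1$, we have $\max(1,\varepsilon^2u_a)\le v_a\le(1+\varepsilon^2)u_a$, with equality on the right when $u_a\le K$. Consequently
\begin{equation}\label{eq:rho}
\rho_a\le4\mu/\varepsilon^2\ \text{ for every exposure},\qquad \rho_a\le(1+\varepsilon)\mu\ \text{ if }u_a\le K .
\end{equation}
In the enlarged graph, every exposure has $V_a=(1+\rho_a+\varepsilon\mu)v_a\le Rv_a$. Its pendant vertex has $V_{a'}=v_{a'}+v_a\le V_a$.

\emph{Step 2: the bound for all outcomes.} Proposition~\ref{prop:exact}, applied to the enlarged graph, gives unbiasedness and
\begin{equation}\label{eq:sig}
n^2\Var(\hat\tau)=\sigma^2=\Bigl(\sum_a\rho_ax_a^2-x^\top Ax\Bigr)+\varepsilon\mu\|x\|^2 .
\end{equation}
The bracket is nonnegative by \eqref{eq:exact} for $\Gamma$. Using \eqref{eq:rho} and $|x^\top Ax|\le\mu\|x\|^2$, we obtain for every $x$
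\begin{equation}\label{eq:two}
\varepsilon\mu\|x\|^2\le\sigma^2\le R\|x\|^2 .
\end{equation}
Thus $\kappa\le R\le12\lambda/\varepsilon^2$.

\emph{Step 3: the sharp constant.} From now on $r\to\infty$, $\varepsilon\to0$ and $1/\varepsilon\le\log r$. Let
\[
S=\{a:u_a>K\text{ or }|x_a|>K\},\qquad \beta=\frac1N\sum_{a\in S}x_a^2 .
\]
By \eqref{eq:u} and Markov's inequality, $|S|/N\le5/(\varepsilon K)^2\le5r^{-1/4}\log^2r$. By \eqref{eq:holder}, $\beta$ is at most a fixed negative power of $r$ for large $n$. In particular $\beta/\varepsilon^3\to0$. Now \eqref{eq:rho} and \eqref{eq:sig} give
\[
\sigma^2\le(s+2\varepsilon\mu)N+R\beta N=(1+o(1))\,sN,
\]
where we used $\mu\le s$. This is the stated variance bound.

\emph{Step 4: the normal limit.} Take $J=6RK^2$. We bound the inner sum in \eqref{eq:tail} for each exposure $a$. Pendant vertices have value zero and do not contribute to the outer sum.

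If $a\in S$, the inner sum is at most $V_a/v_a\le R$.

Suppose $a\notin S$. If $b=a'$, or if $b$ is an exposure with $v_b\le2K$, then $V_b\le2RKv_a$, because $v_a\ge1$. In that case
\[
2|x_a|(V_a+V_b)/v_a\le2K(R+2RK)\le J,
\]
so the indicator vanishes. Every other neighbor $b$ is an exposure with $v_b>2K$. This forces $\varepsilon^2u_b>K$ and hence $v_b\le2\varepsilon^2u_b$. Also $v_a\ge u_a$, since $u_a\le K$. By \eqref{eq:u}, the inner sum is at most $2\varepsilon^2(Au)_a/u_a\le4\varepsilon^2\mu$.

Combining the two cases with $\sigma^2\ge\varepsilon\mu N$ from \eqref{eq:two}, we find
\[
L(J)\le\frac{4(R\beta+4\varepsilon^2\mu)N}{\varepsilon\mu N}=\frac{24\beta}{\varepsilon^3}+16\varepsilon\to0,
\qquad
\frac J\sigma\le\frac{36\mu K^2}{\varepsilon^2\sqrt{\varepsilon\mu N}}=\frac{36}{\varepsilon^{5/2}r^{1/4}}\to0 .
\]
Theorem~\ref{thm:lindeberg} completes the proof.
\end{proof}

\section{Analysis of Inferential Methods}\label{app:inf}

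\begin{proof}[Proof of Proposition~\ref{prop:vb}]
We have $\widehat{\mathrm{VB}}=sn^{-2}\sum_aw_ax_a^2$, so unbiasedness follows from $\E w_a=1$. With $\|x\|^2=N$,
\[
\widehat{\mathrm{VB}}/\mathrm{VB}-1=\frac1N\sum_a(w_a-1)x_a^2 .
\]
Split the sum according to whether $|x_a|$ exceeds $K=r^{1/8}$, where $r=N/\mu\to\infty$.

The weights are nonnegative with mean one, so $\E|w_a-1|\le2$. By \eqref{eq:holder}, the terms with $|x_a|>K$ contribute $o(1)$ in $L^1$.

For the other terms, apply Theorem~\ref{thm:main} or \eqref{eq:two} to the vector with entries $x_a^2\one\{|x_a|\le K\}$. Its squared norm is at most $K^2N$. Under either design, these terms have mean zero and contribute variance $O(\mu K^2\log^2r/N)=O(r^{-3/4}\log^2r)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
Fix $\delta\in(0,1)$. Under either design, $\Var(\hat\tau)\le(1+o(1))\mathrm{VB}$. By Proposition~\ref{prop:vb}, the inequality $\widehat{\mathrm{VB}}\ge(1-\delta)^2\Var(\hat\tau)$ holds with probability tending to one. The coverage probability is therefore at least
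\[
\Pr\bigl(|W|\le(1-\delta)z_\alpha\bigr)-o(1)\longrightarrow2\Phi\bigl((1-\delta)z_\alpha\bigr)-1 .
\]
Let $\delta\to0$. The bound on the expected half-width follows from Jensen's inequality and $\E\widehat{\mathrm{VB}}=\mathrm{VB}$.
\end{proof}

\end{document}
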